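# A Short Proof of the Relative-Error Bound for Energy-Based Column Selection and CUR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Energy sampling draws columns of a matrix with probabilities proportional to squared norms. Xu, Zhao, and Zhang showed that $O(\tau^2\epsilon^{-2}\log(1/\delta))$ columns, drawn according to the energies of the best rank-$k$ approximation, give relative error $1+\epsilon$ with probability $1-\delta$. Here $\tau$ is the Frobenius condition number of that approximation. We derive their theorem from one deterministic inequality and one variance computation. The proof is self-contained and needs no sampled regression problem, rank-preservation event, or singular value estimate for the sample. It gives the smaller sample size $O(\tau^2\epsilon^{-1}\log(1/\delta))$, which is optimal in these parameters. Two short additions cover sampling by the energies of the matrix itself and the CUR decomposition.

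**INDEX TERMS** Column selection, CUR decomposition, energy sampling, relative error, elementary proof.

## I. INTRODUCTION

A low-rank summary of a data matrix is easier to interpret when it is built from the data's own columns and rows. Column selection approximates $A$ within the span of a column submatrix $C$, and a CUR decomposition also uses a row submatrix $R$ [2]. Both are measured against the best rank-$k$ approximation $A_k$.

Frieze, Kannan, and Vempala [3] showed that sampling by squared norms gives an *additive* error, proportional to $\|A\|_F$. Their argument is a single variance computation. Drineas et al. [4] obtained the *relative* bound $(1+\epsilon)\|A-A_k\|_F$ by sampling with leverage scores. Xu, Zhao, and Zhang [1] adapted that analysis to energy sampling, and passed from columns to CUR through the adaptive sampling theory of Wang and Zhang [12].

These relative-error proofs, and the later streamlined analyses [5]–[8], follow one plan. They show that a sample of the singular vectors is well conditioned, invert it, and bound the error that passes through the inverse. This raises two questions. (1) Is a single variance computation enough for relative error too? (2) Does the CUR guarantee require the theory of adaptive sampling?

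The answers are yes and no, respectively. Let $x$ be the distance from $A_k$ to the span of the sampled columns. We show that every sample satisfies

$$x^2\le\big(x^2+\|A-A_k\|_F^2\big)\,\xi,$$

where $\xi$ is the squared deviation of a sample mean from its expectation. Because $x$ appears on both sides, a small $\xi$ gives relative error immediately.

Section II fixes notation and Section III reviews earlier arguments. Section IV states the results, and Section V compares proofs and sample sizes. The complete proof of the main theorem is Part A of the Appendix.

## II. NOTATION

For a matrix $X$, we write $X^{(j)}$ for its $j$th column, $X^+$ for its Moore–Penrose inverse, and $\|X\|_F$, $\|X\|_2$ for its Frobenius and spectral norms. Vector norms are Euclidean, and $e_j$ is the $j$th coordinate vector.

Let $A\in\mathbb R^{m\times n}$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_\rho$, and fix $1\le k\le\rho$. Its truncated singular value decomposition is $A_k=U_k\Sigma V^T$, where $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$ and $V\in\mathbb R^{n\times k}$. Let $v_j\in\mathbb R^k$ be the $j$th column of $V^T$. Put $E=A-A_k$ and $\eta=\|E\|_F$. Then

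$$A_k=AVV^T,\qquad A_kE^T=0,\qquad E^TA_k=0,\qquad \|E\|_2\le\sigma_k. \tag{1}$$

The condition parameter of [1] is

$$\tau^2=\|\Sigma\|_F^2\,\|\Sigma^{-1}\|_F^2=\Big(\sum_{i\le k}\sigma_i^2\Big)\Big(\sum_{i\le k}\sigma_i^{-2}\Big)\ge k^2 .$$

The two energy distributions are

$$p_j=\frac{\|A_k^{(j)}\|^2}{\|A_k\|_F^2}=\frac{\|\Sigma v_j\|^2}{\|\Sigma\|_F^2},\qquad q_j=\frac{\|A^{(j)}\|^2}{\|A\|_F^2}. \tag{2}$$

Draws are independent and with replacement. Rows are drawn by applying (2) to $A^T$, which has the same $\tau$ and $\eta$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Inside $O(\cdot)$, the factor $\log(1/\delta)$ is read as at least $1$.

## III. RELATED WORK

Section III-A recalls the theorem to be proved, and Section III-B describes the shortest earlier route to it that we know. Section III-C credits the ideas we borrow. None of the results quoted here is assumed in our proofs.

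### A. THE ENERGY SAMPLING ALGORITHM

*Theorem 1 (Energy Sampling [1, Theorem 6]):* Let $C$ consist of $c=O(\tau^2\epsilon^{-2}\log(1/\delta))$ columns of $A$ drawn from $p$, with a sufficiently large absolute constant. Then $\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_k\|_F$ with probability at least $1-\delta$.

The CUR algorithm of [1] draws $c$ columns and $c$ rows by energy, adds $c/\epsilon$ rows adaptively, and sets $U=C^+AR^+$. Theorem 9 of [1] asserts the same error bound for $CUR$. Theorems 8 and 10 of [1] are the cases $k=\rho$, in which the reconstruction is exact. The algorithm as listed samples from $q$, while Theorem 1 concerns $p$, so we treat both distributions.

Earlier, Hamm and Huang [11] obtained exact CUR decompositions from energy-sampled rows and columns. For $k=1$, Jaiswal and Kumar [10] obtained relative error in expectation from $O(\epsilon^{-4})$ draws from $q$.

### B. THE STRUCTURAL APPROACH

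*Lemma 2 (A Structural Bound [5, Lemma 3.1]):* If $C=AS$ and $V^TS$ has rank $k$, then

$$\|A-CC^+A\|_F^2\le\eta^2+\|ES(V^TS)^+\|_F^2 .$$

To use this lemma, one takes $S$ to be a rescaled sampling matrix and establishes two events [6]–[8]. The first is that $V^TS$ has smallest singular value bounded below. The second is that $\|ESS^TV\|_F$ is small. On their intersection, one expands the pseudoinverse and bounds its factors.

The matrix Chernoff version of this argument cannot simply be quoted to obtain Theorem 1. We have $p_j\ge\|v_j\|^2/L$ with $L=\|\Sigma\|_F^2/\sigma_k^2$, so for fixed $\epsilon$ and $\delta$, Theorem 3.12 of [8] asks for order $L\log k$ draws. If $\sigma_1=\dots=\sigma_{k-1}=1$ and $\sigma_k^2=1/k$, then $\tau^2\le2L$, and a factor $\log k$ is lost. Proving the first event by a second moment, as in [1], removes this loss.

### C. BORROWED IDEAS

The unbiased estimator and its variance bound come from [3] and [9]. Cohen et al. [13] stack a singular basis on top of a normalized residual in their analysis of sketches, and our matrix $M$ has that form. Independent repetition to reduce the failure probability is standard and is used in [1] and [4]. Treating a large residual by the additive bound, as we do for $q$, follows [10]. Our contribution is to replace the structural approach by Lemma 8, and the adaptive sampling theory by Lemma 9.

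## IV. MAIN RESULT

Section IV-A treats column selection and Section IV-B treats CUR. All proofs are in the Appendix.

### A. COLUMN SELECTION VIA ENERGY SAMPLING

*Theorem 3 (Sampling by the Energies of $A_k$):* Let $C$ consist of

$$c\ge\lceil 8\tau^2/\epsilon\rceil\,\lceil\log_2(1/\delta)\rceil$$

columns of $A$ drawn from $p$. With probability at least $1-\delta$,

$$\|A_k-CC^+A_k\|_F^2\le\epsilon\,\|A-A_k\|_F^2 \tag{3}$$

and

$$\|A-CC^+A\|_F^2\le(1+\epsilon)\,\|A-A_k\|_F^2 . \tag{4}$$

*Remark 4:* Since $\epsilon^{-1}\le\epsilon^{-2}$ and $\sqrt{1+\epsilon}\le1+\epsilon$, Theorem 3 contains Theorem 1. The case $A=A_k$ is included. There $p=q$ and (4) reads $A=CC^+A$, which is Theorem 8 of [1].

The distribution $q$ can be computed without a singular value decomposition. Using it costs only a factor of two, for every $k$.

*Theorem 5 (Sampling by the Energies of $A$):* Theorem 3 holds with $q$ in place of $p$ and $16$ in place of $8$.

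### B. CUR VIA ENERGY SAMPLING

Inequality (3) for the columns and its counterpart for the rows are all that CUR requires.

*Theorem 6 (CUR With Energy Sampling):* Draw

$$c\ge\lceil32\tau^2/\epsilon\rceil\,\lceil\log_2(2/\delta)\rceil$$

columns and $c$ rows of $A$, using either distribution in (2). Let $C$ consist of these columns. Let $R$ consist of these rows together with any further rows, chosen in any way. With $U=C^+AR^+$,

$$\|A-CUR\|_F\le(1+\epsilon)\|A-A_k\|_F$$

with probability at least $1-\delta$.

Taking the further rows to be the adaptive ones gives Theorem 9 of [1], and setting $k=\rho$ gives Theorem 10 of [1]. The guarantee also holds with no further rows, although they may reduce the error in practice.

## V. THEORETICAL COMPARISON

We propose no new algorithm, so we compare arguments and bounds rather than running times.

### A. COMPARISON OF PROOFS

**TABLE 1.** Ingredients of three proofs of Theorem 1.

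| Ingredient | Proof in [1] | Section III-B | This paper |
|---|---|---|---|
| Rank preservation by the sample | yes | yes | no |
| Singular value estimate for the sample | yes | yes | no |
| Pseudoinverse of the sampled singular vectors | yes | yes | no |
| Comparison of that pseudoinverse with a transpose | yes | no | no |
| Events controlled per repetition | 3 | 2 | 1 |

Our variance (7) has two summands, which correspond to the two events of Section III-B. The saving lies in what happens next: the first summand is never converted into a spectral statement, and nothing random is inverted. The symbol $CC^+$ serves only as the name of a projection. Unlike Lemma 2, Lemma 8 holds for every sample. The matrix inequality [1, Lemma 11] is replaced by Cauchy–Schwarz for two vectors.

The route of Section III-B can also reach the rate $\epsilon^{-1}$, as has been known for leverage scores since [6]. Here that rate takes no additional step.

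### B. COMPARISON OF SAMPLE SIZES

The short argument loses only a constant factor in the worst case.

*Proposition 7 (A Matching Lower Bound):* For every $\tau\ge2$ and $0<\epsilon\le1/12$, there is a $3\times3$ matrix $A$ with condition parameter $\tau$ at $k=2$ and the following property. If $c$ draws from $p$ or from $q$ give $\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_2\|_F$ with probability at least $1-\delta$, then

$$c\ge\frac{\tau^2\ln(1/\delta)}{48\,\epsilon}.$$

## VI. CONCLUSION

The relative-error theorem for energy sampling follows from the variance computation behind the additive bound, once the unknown error is kept on both sides of the estimate. The resulting sample size is optimal in $\tau$, $\epsilon$, and $\delta$. Applying the same estimate to columns and to rows gives the CUR guarantee, with or without an adaptive stage.

## APPENDIX: PROOFS

### A. THE MAIN THEOREM

Write $E=\eta F$ with $\|F\|_F\le1$, taking $F=0$ if $\eta=0$. By (1),

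$$A=\begin{bmatrix}AV&\eta I_m\end{bmatrix}M,\qquad\text{where}\quad M=\begin{bmatrix}V^T\\F\end{bmatrix}.$$

For a column submatrix $C$, put $Q=I-CC^+$ and $x=\|QA_k\|_F=\|QAV\|_F$.

*Lemma 8 (A Self-Bounding Inequality):* If $Z\in\mathbb R^{n\times k}$ satisfies $QAZ=0$, then

$$x^2\le(x^2+\eta^2)\,\|M(V-Z)\|_F^2. \tag{5}$$

*Proof:* We have

$$x=\|QA(V-Z)\|_F\le\big\|\begin{bmatrix}QAV&\eta Q\end{bmatrix}\big\|_2\,\|M(V-Z)\|_F .$$

The square of the first factor is at most $\|QAV\|_2^2+\|\eta Q\|_2^2\le x^2+\eta^2$. ∎

*Proof of Theorem 3:* First let $C$ consist of $s=\lceil8\tau^2/\epsilon\rceil$ draws $j_1,\dots,j_s$, and set

$$Z=\frac1s\sum_{t=1}^s\frac{e_{j_t}v_{j_t}^T}{p_{j_t}}. \tag{6}$$

Then $QAZ=0$, since $Q$ annihilates the sampled columns. Also $\mathbb EZ=V$, since $p_j=0$ exactly when $v_j=0$. We omit such indices from the sums below.

The variance of a mean of $s$ independent copies is at most $1/s$ times the second moment of one copy. Therefore

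$$\begin{aligned}
\mathbb E\|M(V-Z)\|_F^2
&\le\frac1s\sum_j\frac{\|M^{(j)}\|^2\|v_j\|^2}{p_j}
=\frac{\|\Sigma\|_F^2}{s}\sum_j\frac{\|v_j\|^4+\|v_j\|^2\|F^{(j)}\|^2}{\|\Sigma v_j\|^2}\\
&\le\frac{\|\Sigma\|_F^2}{s}\sum_j\Big(\|\Sigma^{-1}v_j\|^2+\|\Sigma^{-1}\|_F^2\|F^{(j)}\|^2\Big)
\le\frac{2\tau^2}{s}.
\end{aligned} \tag{7}$$

The second line uses $\|v\|^2\le\|\Sigma v\|\,\|\Sigma^{-1}v\|$ and $\|v\|\le\|\Sigma^{-1}\|_F\|\Sigma v\|$, and then $\sum_j\|\Sigma^{-1}v_j\|^2=\|\Sigma^{-1}V^T\|_F^2=\|\Sigma^{-1}\|_F^2$.

If (3) fails, then $x^2>\epsilon\eta^2$, and (5) forces

$$\|M(V-Z)\|_F^2\ge\frac{x^2}{x^2+\eta^2}>\frac{\epsilon}{1+\epsilon}\ge\frac\epsilon2 .$$

By (7) and Markov's inequality, this has probability at most $4\tau^2/(s\epsilon)\le1/2$.

The full sample contains $\lceil\log_2(1/\delta)\rceil$ independent groups of $s$ draws, and adding columns cannot increase $x$. So (3) fails only if it fails for every group, which has probability at most $\delta$. Finally, $A_kE^T=0$ gives $\|QA\|_F^2=x^2+\|QE\|_F^2\le x^2+\eta^2$, so (3) implies (4). ∎

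This completes the proof of the main theorem of [1]. The remaining parts prove the additional results.

### B. SAMPLING BY THE ENERGIES OF $A$

*Proof of Theorem 5:* As above, it suffices to show that $s=\lceil16\tau^2/\epsilon\rceil$ draws violate (3) with probability at most $1/2$. Define $Z$ by (6) with $q$ in place of $p$. Since $E^TA_k=0$, we have $\|A^{(j)}\|\ge\|A_k^{(j)}\|$. Thus $q_j=0$ implies $v_j=0$, and again $\mathbb EZ=V$.

If $\eta\le\|A_k\|_F$, then $\|A\|_F^2\le2\|A_k\|_F^2$, so $q_j\ge p_j/2$. The bound (7) at most doubles, and the failure probability is at most $8\tau^2/(s\epsilon)\le1/2$.

If $\eta>\|A_k\|_F$, use $x=\|QA(V-Z)\|_F\le\|A(V-Z)\|_F$. The first step of (7), with $A$ in place of $M$, gives

$$\mathbb Ex^2\le\frac1s\sum_{j:\,q_j>0}\frac{\|A^{(j)}\|^2\|v_j\|^2}{q_j}=\frac{k\|A\|_F^2}{s}\le\frac{2k\eta^2}{s}.$$

By Markov's inequality, the failure probability is at most $2k/(s\epsilon)\le1/2$. ∎

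### C. FROM COLUMNS TO CUR

*Lemma 9 (Combining Columns and Rows):* Let $C$ and $R$ be any column and row submatrices of $A$, and let $U=C^+AR^+$. Put $Q=I-CC^+$, $Q'=I-R^+R$, $x=\|QA_k\|_F$, and $y=\|A_kQ'\|_F$. Then

$$\|A-CUR\|_F^2\le\eta^2+(x+y)^2 .$$

*Proof:* The map $X\mapsto(I-Q)X(I-Q')$ is an orthogonal projection for the Frobenius inner product, and it sends $A$ to $CUR$. Hence $CUR$ is at least as close to $A$ as the image of $A_k$ is. That is, $\|A-CUR\|_F\le\|E+G\|_F$, where

$$G=A_k-(I-Q)A_k(I-Q')=QA_k+(I-Q)A_kQ'.$$

The last two terms are orthogonal, so $\|G\|_F^2\le x^2+y^2$. By (1), $\mathrm{tr}(E^TQA_k)=\mathrm{tr}(E^TA_kQ')=0$. Inserting $A_k=A_kA_k^+A_k$ in the remaining term gives

$$|\mathrm{tr}(E^TG)|=\big|\mathrm{tr}\big(E^T(QA_k)\,A_k^+(A_kQ')\big)\big|\le\|E\|_2\,x\cdot\sigma_k^{-1}y\le xy .$$

Expanding $\|E+G\|_F^2$ finishes the proof. ∎

*Proof of Theorem 6:* Apply Theorem 3 or 5 to $A$ and to $A^T$, with parameters $\epsilon/2$ and $\delta/2$. Further rows cannot increase $y$. So with probability at least $1-\delta$, both $x^2$ and $y^2$ are at most $\epsilon\eta^2/2$. Lemma 9 then gives $\|A-CUR\|_F^2\le(1+2\epsilon)\eta^2\le(1+\epsilon)^2\eta^2$. ∎

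### D. THE LOWER BOUND

*Proof of Proposition 7:* Choose $a\ge1$ with $a+1/a=\tau$, put $\theta=6\epsilon\le1/2$, and let

$$A=\begin{bmatrix}a&0&0\\0&\sqrt{1-\theta}&\sqrt\theta\\0&-\theta&\sqrt{\theta(1-\theta)}\end{bmatrix}.$$

The rows are orthogonal, with norms $a$, $1$, and $\sqrt\theta$. So at $k=2$ the condition parameter is $\tau$, and $\eta^2=\theta$.

The lower $2\times2$ block has determinant $\sqrt\theta$. Hence the squared distance from the third column to the span of the first two is

$$\frac{\theta}{1-\theta+\theta^2}\ge\frac{\theta}{1-3\epsilon}>(1+\epsilon)^2\eta^2 .$$

The required bound therefore fails whenever the third column is not drawn. Since $4\le\tau^2\le2(a^2+1)$,

$$\max(p_3,q_3)\le\frac{2\theta}{a^2+1}\le\frac{24\epsilon}{\tau^2}\le\frac12 .$$

Using $1-u\ge e^{-2u}$ on $[0,1/2]$, we get $\delta\ge\exp(-48c\epsilon/\tau^2)$, which is the claim. ∎
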